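\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\def\bone{{\bf 1}}
\def\bw{{\bf w}}
\def\by{{\bf y}}
\def\bA{{\bf A}}
\def\bD{{\bf D}}
\def\bG{{\bf G}}
\def\bI{{\bf I}}
\def\bJ{{\bf J}}
\def\bV{{\bf V}}
\def\bW{{\bf W}}
\def\bX{{\bf X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hn}{\widehat{\nu}}
\newcommand{\lone}[1]{\|#1\|_1}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\linf}[1]{\|#1\|_\infty}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the error bounds for the\\ principal components lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
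\maketitle

\begin{abstract}
We give a short proof of the $\ell_2$ error bound of Tay, Friedman and Tibshirani for the principal components lasso (``pcLasso''). The proof rests on one identity: the pcLasso penalty matrix and the Gram matrix add up to a multiple of the identity matrix. This removes the augmented data and the eigenvalue lemmas of the original argument, and leaves a single chain of inequalities. The hypotheses are unchanged, and the constant drops from 4 to 2, which is best possible. The same identity gives the bounds for the Lagrangian form and for prediction error, one of which we correct, as well as the formula for the degrees of freedom.
\end{abstract}

\section{Introduction}

Suppose that a response $\by\in\bbR^n$ and a nonzero design matrix $\bX\in\bbR^{n\times p}$ follow the linear model
\begin{equation}
\by=\bX\beta^*+\bw,
\end{equation}
where $\bw$ is noise and $\beta^*$ has support $S$. The {\em lasso} \citep{Ti96} estimates $\beta^*$ by least squares with an $\ell_1$ penalty, and the {\em elastic net} \citep{ZH05} adds a ridge penalty to it.

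The {\em principal components lasso} of \citet{TFT18}, henceforth TFT, uses a quadratic penalty that depends on the design. Write $\bX^T\bX=\bV\diag(d_1^2,\ldots,d_p^2)\bV^T$, with $\bV$ a $p\times p$ orthogonal matrix and $d_1\ge\cdots\ge d_p\ge0$. In TFT's theory the penalty is a multiple of $\beta^T\bA\beta$, where
\begin{equation}
\bA=\bV\bD_{d_1^2-d_j^2}\bV^T,\qquad \bD_{d_1^2-d_j^2}=\diag(d_1^2-d_1^2,\ldots,d_1^2-d_p^2).
\end{equation}
Their main result (Theorem 4; all our references are to the arXiv version of October 2018) bounds the $\ell_2$ error of pcLasso. It improves on the corresponding lasso bound when $\beta^*$ points along the first principal component. Their Theorems 5--9 are variations on it.

The only proof we know of is TFT's. It rewrites pcLasso as a lasso on augmented data, as \citet{ZH05} and \citet{HvdG11} do for other quadratic penalties. It then estimates the restricted eigenvalue of the augmented design, and follows the lasso analysis in Chapter 11 of \citet{HTW15}. The middle step is the one specific to pcLasso, and general results for the lasso do not supply it. TFT carry it out in their Lemma 2 by expanding in singular vectors, splitting the resulting sum with a free parameter, bounding it by a minimum of three terms, and tuning the parameter in two cases. A second expansion (their Lemma 3) treats designs with no restricted eigenvalue condition.

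In this paper we replace both lemmas by one line, and work with the original data throughout. The other ingredients are standard. The cone argument is as in \citet{BRT09} and \citet{HTW15}. We start from the first-order optimality condition instead of comparing objective values, as in \citet{KLT11}, \citet{DHL17} and \citet{BT16}; this known device accounts for our smaller constants.

\section{The quadratic penalty without principal coordinates}
\label{sec:penalty}

Since $\bV\bV^T=\bI$, the penalty matrix is simply
\begin{equation}\label{eqn:identity}
\bA=d_1^2\,\bI-\bX^T\bX .
\end{equation}
Give the penalty a weight $t>0$, and put $\bG=\bX^T\bX+t\bA$ and $\tau=\min(t,1)$. As $\bA$ is positive semidefinite, every $\nu\in\bbR^p$ satisfies
\begin{equation}\label{eqn:key}
\nu^T\bG\nu\;\ge\;\ltwo{\bX\nu}^2+\tau\,\nu^T\bA\nu\;=\;(1-\tau)\ltwo{\bX\nu}^2+\tau d_1^2\ltwo{\nu}^2 .
\end{equation}
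This is the line that replaces TFT's Lemmas 2 and 3. In particular, $\bG$ is positive definite.

For $t\le1$, the effect of the penalty is thus to average the Gram matrix with $d_1^2\bI$. Up to scale, this is the shrinkage of the Gram matrix that \citet[Theorem 2]{ZH05} identified for the elastic net.

Section \ref{sec:theory} states the error bounds that follow from \eqref{eqn:key}, Section \ref{sec:df} treats the degrees of freedom, and Section \ref{sec:discussion} discusses the scope of the argument. Proofs and examples are in the Appendix. The proof of the main theorem consists of \eqref{eqn:key} and Appendix \ref{sec:proof-main}.

\section{Error bounds for pcLasso}
\label{sec:theory}

The results of this section are deterministic, and hold for every noise vector $\bw$. They are proved in Appendix \ref{sec:proofs}.

\subsection{Set-up}

Fix a tuning parameter $\theta>0$ and take $t=n\theta$ in Section \ref{sec:penalty}. With
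\[
L(\beta)=\tfrac12\ltwo{\by-\bX\beta}^2+\tfrac{n\theta}{2}\,\beta^T\bA\beta,
\]
the constrained and Lagrangian forms of pcLasso are, in TFT's normalization,
\begin{align}
&\minimize_\beta\quad L(\beta)\quad\text{subject to }\lone{\beta}\le R,\label{eqn:con}\\
&\minimize_\beta\quad \tfrac1nL(\beta)+\lambda\lone{\beta}.\label{eqn:lag}
\end{align}
We write $\hb$ for the solution and $\hn=\hb-\beta^*$ for its error. The gradient of $L$ there is
\begin{equation}\label{eqn:grad}
\nabla L(\hb)=\bG\hb-\bX^T\by=\bG\hn-z,\qquad\text{where } z=\bX^T\bw-n\theta\bA\beta^*.
\end{equation}

Let $\cC(c)=\{\nu\in\bbR^p:\lone{\nu_{S^c}}\le c\lone{\nu_S}\}$. The {\em restricted eigenvalue condition} on $\cC(c)$, with parameter $\gamma\in[0,d_1^2/n]$, is
\begin{equation}\label{eqn:re}
\ltwo{\bX\nu}^2\ge n\gamma\ltwo{\nu}^2\qquad\text{for all }\nu\in\cC(c).
\end{equation}
TFT take $0<n\gamma<d_1^2$. We also allow $\gamma=0$, for which \eqref{eqn:re} holds for every design. The denominator in all the bounds is
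\begin{equation}\label{eqn:mu}
\mu=(1-\tau)n\gamma+\tau d_1^2=\min\left[(1-n\theta)n\gamma+n\theta d_1^2,\;d_1^2\right].
\end{equation}
The second expression is TFT's; both equal $n\gamma+\tau(d_1^2-n\gamma)$. For $\gamma=0$ we have $\mu=\min(n\theta,1)d_1^2$.

\subsection{Bounds on $\ell_2$ error}

We begin with the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eqn:re} on $\cC(1)$, and let $\hb$ solve \eqref{eqn:con} with $R=\lone{\beta^*}$. Then
\begin{equation}\label{eqn:main}
\ltwo{\hb-\beta^*}\le\frac{2\sqrt{|S|}\,\linf{\bX^T\bw-n\theta\bA\beta^*}}{\mu}
\le\frac{2\sqrt{|S|}\,\bigl(n\theta\linf{\bA\beta^*}+\linf{\bX^T\bw}\bigr)}{\mu}.
\end{equation}
If $\beta^*$ points along the first principal component, that is, $\bX^T\bX\beta^*=d_1^2\beta^*$, then
\begin{equation}\label{eqn:aligned}
\ltwo{\hb-\beta^*}\le\frac{2\sqrt{|S|}\,\linf{\bX^T\bw}}{\mu}.
\end{equation}
\end{theorem}

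For $\gamma>0$ this is TFT's Theorem 4, and for $\gamma=0$ it is their Theorem 5, each with 2 in place of 4.\footnote{TFT's statement places the alignment hypothesis on $\hb$. This is a misprint: their proof places it on $\beta^*$, and the literal statement fails (Appendix \ref{sec:counter}).} The corresponding lasso bound is $4\sqrt{|S|}\,\linf{\bX^T\bw}/(n\gamma)$ \citep[Theorem 11.1]{HTW15}. Since $\mu>n\gamma$ whenever $d_1^2>n\gamma$, the bound \eqref{eqn:aligned} improves on it even apart from the constant.

The Lagrangian form behaves in the same way.

\begin{theorem}\label{thm:lag}
Assume \eqref{eqn:re} on $\cC(3)$, and let $\hb$ solve \eqref{eqn:lag} with $\lambda\ge\frac2n\linf{\bX^T\bw-n\theta\bA\beta^*}$. Then
\begin{equation}
\ltwo{\hb-\beta^*}\le\frac32\cdot\frac{\lambda\sqrt{|S|}}{\mu/n}.
\end{equation}
\end{theorem}

The cases $\gamma>0$ and $\gamma=0$ are the two parts of TFT's Theorem 6, with $3/2$ in place of 3.

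\subsection{Bounds on prediction error}

The ``slow'' and ``fast'' rates come out together.

\begin{theorem}\label{thm:pred}
Under the hypotheses of Theorem \ref{thm:lag},
\begin{equation}
\frac1n\ltwo{\bX(\hb-\beta^*)}^2\le\min\left[\frac32\,\lambda\lone{\beta^*},\;\frac94\cdot\frac{|S|\lambda^2}{\mu/n}\right].
\end{equation}
\end{theorem}

The first bound holds for every design, since we may take $\gamma=0$. It is TFT's Theorem 7 with $3/2$ in place of 12. The second is their Theorem 9 with $9/4$ in place of 9; for the lasso, the constant $9/4$ appears in \citet[Proposition 4]{BT16}. None of the constants in Theorems \ref{thm:main}--\ref{thm:pred} can be lowered (Appendix \ref{sec:sharp}).

TFT's remaining bound, their Theorem 8, asserts that the prediction error is at most $F(\kappa)$, where $\kappa=\min(n\theta,1)d_1^2$ and
\[
F(k)=\frac{3\lambda\bigl(-\lambda p+\sqrt{\lambda^2p^2+32\lambda\lone{\beta^*}kp}\,\bigr)}{4k}.
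\]
As printed this is false (Appendix \ref{sec:counter}). A factor $1/(2n)$ is lost in the first line of its proof, and restoring it gives the bound $F(\kappa/(2n))$. Since $F$ is nonincreasing, the corrected bound is implied by the following one.

\begin{corollary}\label{cor:slow}
For every design, if $\hb$ solves \eqref{eqn:lag} with $\lambda>0$ and $\lambda\ge\frac2n\linf{\bX^T\bw-n\theta\bA\beta^*}$, then
\begin{equation}
\frac1n\ltwo{\bX(\hb-\beta^*)}^2\le\frac12F(\kappa/n).
\end{equation}
\end{corollary}

\section{Degrees of freedom}
\label{sec:df}

TFT also state a formula for the degrees of freedom (their Theorem 1), without a written proof. It is independent of the error bounds, and we include it for completeness. As in the results for the lasso and the elastic net \citep{ZHT07,TT12}, the noise is Gaussian and the proof goes through Stein's formula; see Appendix \ref{sec:proof-df}.

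\begin{theorem}\label{thm:df}
Let $\bw\sim\mathcal N(0,\sigma^2\bI)$, and fix $\theta>0$ and $\lambda\ge0$. Let $\hb$ minimize $\ltwo{\by-\bX\beta}^2+\lambda\lone{\beta}+\theta\beta^T\bA\beta$, let $\cA$ be its support, and put $\bW=\bA^{1/2}$. Then
\begin{equation}
\frac1{\sigma^2}\sum_{i=1}^n{\rm Cov}\bigl(y_i,(\bX\hb)_i\bigr)
=\mathbb E\,\tr\left[\bX_\cA(\bX_\cA^T\bX_\cA+\theta\bW_\cA^T\bW_\cA)^{-1}\bX_\cA^T\right].
\end{equation}
\end{theorem}

\section{Discussion}
\label{sec:discussion}

The gain of the pcLasso bounds over the lasso bounds has a one-line explanation: the penalty averages the restricted eigenvalue $n\gamma$ with the top eigenvalue $d_1^2$. We close with two remarks on scope.

\begin{itemize}
\item {\em Several groups of features.} Apart from the special case \eqref{eqn:aligned}, the proofs of Theorems \ref{thm:main}--\ref{thm:pred} use only that $\bA\succeq0$ and $\bX^T\bX+\bA\succeq\delta\bI$ for some $\delta>0$. They then hold with $\mu=(1-\tau)n\gamma+\tau\delta$. For non-overlapping groups $\bX_k$ with top singular values $d_{k1}$, the matrix $\bA$ is block diagonal with blocks $d_{k1}^2\bI-\bX_k^T\bX_k$. For mutually orthogonal groups, the extension mentioned by TFT, we may take $\delta=\min_kd_{k1}^2$. For other groups we may take the smallest eigenvalue of $\bX^T\bX+\bA$, provided it is positive.

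\item {\em The truncated penalty.} TFT's algorithm keeps only the singular vectors with $d_j>0$, whereas their theorems, and ours, use all $p$ of them. If $\bX$ has rank less than $p$, the truncated penalty vanishes on the null space of $\bX$, so \eqref{eqn:key} does not hold for it.
\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:theory}}
\label{sec:proofs}

We assume throughout that $\hn\ne0$, since otherwise there is nothing to prove.

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof-main}

Feasibility of $\hb$ gives $\lone{\hn_{S^c}}=\lone{\hb_{S^c}}\le\lone{\beta^*_S}-\lone{\hb_S}\le\lone{\hn_S}$, so $\hn\in\cC(1)$. The segment from $\hb$ to $\beta^*$ is feasible, so optimality gives $\hn^T\nabla L(\hb)\le0$. Therefore
\[
\mu\ltwo{\hn}^2\;\le\;\hn^T\bG\hn\;\le\;z^T\hn\;\le\;2\linf{z}\lone{\hn_S}\;\le\;2\sqrt{|S|}\,\linf{z}\ltwo{\hn}.
\]
The first step is \eqref{eqn:key} with \eqref{eqn:re}, the second is optimality with \eqref{eqn:grad}, the third uses $\lone{\hn}\le2\lone{\hn_S}$, and the last is Cauchy--Schwarz. Dividing by $\mu\ltwo{\hn}$ and using the triangle inequality gives \eqref{eqn:main}. If $\bX^T\bX\beta^*=d_1^2\beta^*$, then $\bA\beta^*=0$ by \eqref{eqn:identity}, which gives \eqref{eqn:aligned}. \qed

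\subsection{Proof of Theorems \ref{thm:lag} and \ref{thm:pred}}

Put $r=\bG\hn$. By \eqref{eqn:grad}, optimality says that $r=z-n\lambda u$ for some $u$ with $|u_j|\le1$ and $u_j\hb_j=|\hb_j|$. Since $\linf{z}\le n\lambda/2$,
\begin{equation}\label{eqn:r}
|r_j|\le\tfrac32n\lambda\qquad\text{and}\qquad r_j\hb_j\le-\tfrac12n\lambda|\hb_j|\qquad\text{for all }j.
\end{equation}
Use the first inequality on $S$, and the second on $S^c$, where $\hn_j=\hb_j$. This gives
\[
0<\hn^T\bG\hn=r^T\hn\le\tfrac12n\lambda\bigl(3\lone{\hn_S}-\lone{\hn_{S^c}}\bigr).
\]
Hence $\hn\in\cC(3)$, and by \eqref{eqn:key}, \eqref{eqn:re} and Cauchy--Schwarz,
\[
\mu\ltwo{\hn}^2\le\hn^T\bG\hn\le\tfrac32n\lambda\sqrt{|S|}\,\ltwo{\hn}.
\]
This proves Theorem \ref{thm:lag}. Inserting its bound on the right gives $\hn^T\bG\hn\le9n^2\lambda^2|S|/(4\mu)$. Also $\hn^T\bG\hn=r^T\hb-r^T\beta^*\le\frac32n\lambda\lone{\beta^*}$ by \eqref{eqn:r}. Theorem \ref{thm:pred} follows because $\ltwo{\bX\hn}^2\le\hn^T\bG\hn$. \qed

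\subsection{Proof of Corollary \ref{cor:slow}}

Let $k=\kappa/n$, and define $x\ge0$ by $\frac1n\ltwo{\bX\hn}^2=3\lambda x/(8k)$. Theorem \ref{thm:pred} with $\gamma=0$ gives $x\le4k\lone{\beta^*}$ and $x\le6\lambda|S|\le6\lambda p$. Thus $x(x+2\lambda p)\le32\lambda\lone{\beta^*}kp$, and completing the square gives $x\le-\lambda p+\sqrt{\lambda^2p^2+32\lambda\lone{\beta^*}kp}$. \qed

\section{Proof of Theorem \ref{thm:df}}
\label{sec:proof-df}

We use two classical facts about a Lipschitz function $f:\bbR^n\to\bbR$. First, $f$ is differentiable almost everywhere, and $\nabla f=0$ almost everywhere on $\{f=0\}$ \citep[Section 3.1]{EG92}. Second, ${\rm Cov}(y_i,f(\by))=\sigma^2\,\mathbb E\,\partial_if(\by)$ when $\by$ is Gaussian with covariance $\sigma^2\bI$ \citep{St81}.

Take $t=\theta$ in Section \ref{sec:penalty}. The optimality condition is
\begin{equation}\label{eqn:kkt}
\bG\hb=\bX^T\by-\tfrac\lambda2u,\qquad |u_j|\le1,\quad u_j\hb_j=|\hb_j|.
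\end{equation}
For two responses $\by,\by'$, the difference $\Delta=\hb-\hb'$ satisfies $\Delta^T(u-u')\ge0$, and so $\Delta^T\bG\Delta\le\Delta^T\bX^T(\by-\by')$, as in \citet[Proposition 3]{BT16}. Since $\bG$ is positive definite, $\hb$ is a Lipschitz function of $\by$.

By the first fact, at almost every $\by$ the Jacobian $\bJ$ of $\hb$ exists and its rows outside $\cA=\cA(\by)$ vanish. For $j\in\cA$, continuity makes $u_j={\rm sign}(\hb_j)$ constant near $\by$. Differentiating these rows of \eqref{eqn:kkt} gives $\bG_{\cA\cA}\bJ_{\cA\cdot}=\bX_\cA^T$. The divergence of $\bX\hb$ is therefore $\tr(\bX\bJ)=\tr(\bX_\cA\bG_{\cA\cA}^{-1}\bX_\cA^T)$, where $\bG_{\cA\cA}=\bX_\cA^T\bX_\cA+\theta\bW_\cA^T\bW_\cA$. The second fact completes the proof. \qed

\section{Details of the examples}

Nothing in this appendix is used in the proofs above.

\subsection{Sharpness of the constants}
\label{sec:sharp}

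Take integers $s\ge1$, $q\ge2s$, $p=q+1$ and $n>p$, and any values $n\theta>0$ and $0<n\gamma<d_1^2$. Choose $\bX$ with $\bX^T\bX=\diag(n\gamma,\ldots,n\gamma,d_1^2)$ if $n\theta<1$, and with $\bX^T\bX=d_1^2\bI$ if $n\theta\ge1$. Then \eqref{eqn:re} holds on all of $\bbR^p$, and $\bG$ is diagonal with its first $q$ entries equal to $\mu$. By choosing $\bw$ we can give $\bX^T\by$ any value, and $z=\bX^T\by-\bG\beta^*$. Write $\bone_m\in\bbR^p$ for the indicator of the first $m$ coordinates.

\begin{itemize}
\item {\em Constrained form.} Let $\beta^*=2\,\bone_s$ and $\bX^T\by=\mu\bone_q$, so that $\linf{z}=\mu$. The solution is the projection of $\bone_q$ onto the $\ell_1$ ball of radius $2s$, namely $(2s/q)\bone_q$. Its error is $2\sqrt{s(1-s/q)}$, which tends to the bound $2\sqrt s$ of Theorem \ref{thm:main} as $q\to\infty$.

\item {\em Lagrangian form.} Let $\beta^*=3\,\bone_s$, $\bX^T\by=2\mu\bone_s$ and $n\lambda=2\mu=2\linf{z}$. Then $\hb=0$, because $\linf{\bX^T\by}\le n\lambda$. The error $3\sqrt s$ equals the bound of Theorem \ref{thm:lag}. If $n\theta\ge1$, the prediction error $9s\mu/n$ equals both bounds of Theorem \ref{thm:pred}.
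\end{itemize}

\subsection{Two statements of TFT as printed}
\label{sec:counter}

\begin{itemize}
\item {\em Alignment of $\hb$ in their Theorem 4.} Let $\bX^T\bX=\diag(1,1/9)$, $n\gamma=1/9$ and $n\theta=1$, so that $\mu=1$. Take $\beta^*=(0,1)^T$ and $\by=\bX(1/9,0)^T$. The point $(1/9,0)^T$ is feasible and has $L=0$, so it is $\hb$, and it lies along the first principal component. Its error exceeds 1, whereas $4\sqrt{|S|}\,\linf{\bX^T\bw}/\mu=4/9$.

\item {\em Their Theorem 8.} Let $n=32$ and $p=1$, and let $\bX$ have sixteen entries $1$ and sixteen entries $-1$. Take $\bw=0$ and $\beta^*=\lambda=\theta=1$. Then $\bA=0$, $z=0$ and $\kappa=32$. The objective in \eqref{eqn:lag} is $\frac12(\beta-1)^2+|\beta|$, so $\hb=0$ and the prediction error is 1. However, $F(32)=3(\sqrt{1025}-1)/128<3/4$.
\end{itemize}

\end{document}
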